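# Decoupling Quantile Regression Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile regression forest is a weighted empirical distribution of the responses. If the weights were fixed, its noise would be governed by their sum of squares, which can be far smaller for a forest than for any of its trees. The weights are, however, computed from the same responses. It is shown here that resampling limits the harm this can do, for every splitting rule, leaf size and dimension.

The results concern independent observations and infinite forests whose bags omit each observation independently with probability $q$. The bootstrap and subsampling reduce to this case up to an exponentially small error. If the trees are honest and averaging divides the sum of squared weights by $R$, the mean square of the noise obeys the fixed-weight bound with an additional factor $1+c_q\log R$. The constant $c_q$ is explicit and best possible for every $q$. Such a forest is moreover exactly an average of sample-splitting estimators, at a cost of the same logarithmic order. This yields a finite-sample inequality of Dvoretzky–Kiefer–Wolfowitz type in terms of the observed weights. For trees that are not honest, including those of the original algorithm, mean square bounds hold after subtracting a term that measures the influence of each response on its own weight.

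**Keywords:** quantile regression, random forests, bagging, effective sample size, decoupling

## 1. Introduction

Consider independent observations $(X_i,Y_i)$, $i=1,\dots,n$, of a predictor and a real response, with conditional distribution function $F(y|x)$. Quantile regression forests (Meinshausen, 2006) take the weights $w_i=w_i(x)$ of a random forest (Breiman, 2001) and return

$$\hat F(y|x)=\sum_{i=1}^n w_i\,1_{\{Y_i\le y\}}.$$

The error has two parts. One arises because $F(y|X_i)$ differs from $F(y|x)$. The other is the noise

$$Z(y)=\sum_{i=1}^n w_i\,\xi_i(y),\qquad \xi_i(y)=1_{\{Y_i\le y\}}-F(y|X_i). \tag{1}$$

For weights that do not depend on the responses, the mean square of $Z(y)$ given the predictors is at most $\sigma/4$, where $\sigma=\sum_i w_i^2$. The number $1/\sigma$ is therefore read as an effective sample size; see for example Craig et al. (2026).

Meinshausen's consistency proof deduces $Z\to0$ from $\sigma\to0$. This step treats the weights as fixed, as Elie-Dit-Cosaque and Maume-Deschamps (2022) point out. He obtains $\sigma\to0$ from growing leaves, suggests that their growth may be unnecessary, and leaves open both the rates and the benefit of averaging many trees. These issues share one question: does $\sigma$ control the noise when the trees are fitted to the responses?

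**Honesty Is Not Independence** A tree is called honest if no response influences its own weight. This can be arranged by counting only out-of-bag observations in the leaves. For a single tree of this kind, the weights can be treated as fixed. In a forest, however, each response helps to grow a large share of the trees, and so influences all the other weights. The mean square of (1) then contains $n(n-1)$ cross terms. Section 5 shows that they can exceed the diagonal terms by an unbounded factor.

**Earlier Bounds** The gain from averaging has been analysed in detail for weights that ignore the responses (Lin and Jeon, 2006; Klusowski, 2021), which is the setting of Stone (1977). For trees that use the responses, there are two main approaches.

The first controls the noise in every tree separately (Wager and Walther, 2015; Elie-Dit-Cosaque and Maume-Deschamps, 2022; Bladt and Lemvig, 2026; Shi et al., 2026). It requires growing leaves and gives the forest the same bound as a tree.

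The second uses subsamples of size $s$ and gains the factor $s/n$ from the theory of U-statistics (Wager and Athey, 2018; Athey et al., 2019; Ćevid et al., 2022; Craig et al., 2026). This factor is merely a constant when a fixed fraction of the data is sampled, as is usual in practice. For fully grown trees that are not honest, Scornet et al. (2015) need both small subsamples and a hypothesis on the dependence between weights and errors.

**Main Results** Let $\tau$ be the average sum of squared weights of a single tree, so that $R=\tau/\sigma$ is the apparent gain from averaging. Take an infinite forest of honest trees whose bags omit each observation independently with probability $q$. It is shown that

$$E\,Z(y)^2\le \tfrac14\,E\{\sigma\,(1+c_q\log R)\},\qquad c_q=\frac{1-2q}{q^2\log\{(1-q)/q\}}. \tag{2}$$

Thus the apparent gain is real, up to its own logarithm. The constant is $2$ at $q=1/2$, by continuity, and about $3.61$ at the bootstrap value $q=1/e$. It cannot be lowered for any $q$.

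The same forest is also shown to be a conditional expectation of an estimator that computes its weights on one part of the sample and applies them to the other. The sum of squared weights increases only by a factor of order $\log(eR)$. Inequalities for fixed weights then carry over by convexity. In particular, $\sup_y|Z(y)|$ satisfies a sub-Gaussian bound that can be computed from the fitted forest.

For trees that are not honest, mean square bounds of the same order hold for $Z-S$, where $S$ sums the covariances between each term $\xi_i$ and its own weight.

Section 2 fixes the notation, and Section 3 constructs the decoupled weights. The upper bounds are proved in Section 4. Examples showing their sharpness follow in Section 5.

## 2. Random Forests

Each tree is determined by the data and a random parameter $\theta$. The parameter specifies a bag $B\subseteq\{1,\dots,n\}$, which lists the responses that the tree may inspect. It also carries all further randomness, such as bootstrap multiplicities and candidate variables. The tree may inspect all predictors.

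**Some Notation** Fix a point $x$. A tree gives observation $i$ the weight $w_i(x,\theta)$. In the original algorithm, the weights are uniform on all observations in the leaf of $x$. In the out-of-bag version, they are uniform on those outside the bag. A leaf containing none of these can be replaced by its nearest ancestor that does.

Write $E_\theta$ for expectation over $\theta$ with the data fixed, and put

$$w_i=E_\theta\,w_i(x,\theta),\qquad \tau_i=E_\theta\,w_i(x,\theta)^2,$$

$$\sigma=\sum_i w_i^2,\qquad \tau=\sum_i\tau_i,\qquad R=\tau/\sigma\ge1 .$$

For weights that are uniform on a leaf, $\tau$ is the mean reciprocal leaf size. Expressions such as $w_i^2\log(\tau_i/w_i^2)$ are zero when the weights vanish.

**Bootstrap and Subsampling** The theorems are stated for bags that omit each index independently with probability $q$. Other schemes reduce to this one, provided that $B$ is uniformly distributed given its size.

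Draw $n'$ from the binomial distribution with parameters $n$ and $1-q$. If $n'\ge|B|$, enlarge $B$ to size $n'$ by uniformly chosen indices, which the tree ignores. Otherwise, set the weights of the tree to zero and replace $B$ by a uniform set of size $n'$. The new bag is uniform given its binomial size, so it has independent coordinates. Each $w_i$ and $\tau_i$ decreases by at most $\eta=P(n'<|B|)$.

For the bootstrap, $\eta$ is exponentially small in $n$ for every fixed $q<1/e$. The same holds for subsamples of a fixed fraction $f$ and every $q<1-f$. For subsamples of size $s<n/2$, the choice $1-q=2s/n$ gives $\eta\le e^{-s/4}$.

**Finitely Many Trees** A forest of $k$ independent trees gives an estimate $\hat F_k$ with

$$E\sup_y|\hat F_k(y|x)-\hat F(y|x)|^2\le 1/k .$$

To see this, draw one response from each tree according to its weights, placing any missing mass at infinity. Given the data, these are $k$ independent draws from $\hat F$. Given also the trees, their empirical distribution function has mean $\hat F_k$. The claim follows from Jensen's inequality and the tail bound $2e^{-2kr^2}$ of Massart (1990). Only infinite forests are considered from now on.

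## 3. Decoupled Forests

The idea is to hold out a small random set $H$, to use only trees that have not seen it, and to apply the resulting weights to $H$ alone. A small $H$ leaves few responses to average. A large $H$ restricts the bags, so that the trees become more alike. The two costs balance when $H$ contains a fraction of order $1/\log R$ of the sample.

Let $u=\log\{(1-q)/q\}$, so that $c_q=(e^{2u}-1)/u$. For $0<t\le1$ define

$$h=\frac{e^{ut}-1}{e^{2u}-1}\in(0,q]. \tag{3}$$

At $u=0$, all such expressions are defined by continuity.

**The Construction** For a given $t$, the decoupled weights are obtained as follows.

a) Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, independently of the data. Put $B=\{j:U_j>q\}$ and $H=\{j:U_j\le h\}$. Then $B$ has the distribution of a bag, and it is disjoint from $H$.

b) With the data fixed, let $g_i(B)=E_\theta\{w_i(x,\theta)\,|\,B\}$ and $m_i=E\{g_i(B)\,|\,H\setminus\{i\}\}$.

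c) Set $W_i=h^{-1}\,1_{\{i\in H\}}\,m_i$.

These weights serve only in the proofs and never have to be computed. Comparing an averaged estimator with a single split by Jensen's inequality is an old device (Hoeffding, 1963; Blum et al., 1999). What is needed here is that the split inherits almost the whole gain of the forest.

## 4. Concentration

All statements are conditional on the predictors, which may lie in any space and have any configuration. They remain valid when expectations also run over random predictors. Denote by $E_i$ expectation over $Y_i$ alone, and by $E_H$ expectation over $H$ with the data fixed.

**Assumptions** The first assumption describes what a tree is allowed to do.

**Assumption 1** *The responses are independent, and $\theta$ is independent of them. For every $\theta$, the weights $w_i(x,\theta)$ are nonnegative, sum to at most one, and depend on the responses only through $(Y_j)_{j\in B}$.*

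The second concerns resampling and was discussed in Section 2.

**Assumption 2** *The events $\{j\notin B\}$, $j=1,\dots,n$, are independent and have probability $q\in(0,1)$.*

The third is honesty. It is used only where stated.

**Assumption 3** *For all $i$ and $\theta$, the weight $w_i(x,\theta)$ does not depend on $Y_i$.*

**Decoupling** Define

$$V_t=(1+c_q/t)\,\sigma R^{\,t},\qquad V=\sigma\,\{1+c_q\log(eR)\}.$$

For $t=1/\log(eR)$, one has $V_t\le eV$.

**Theorem 1** *Under Assumptions 1 and 2, the following hold for every fixed $t\in(0,1]$.*

*(i) The weight $W_i$ vanishes for $i\notin H$ and is a function of $H$, $(Y_j)_{j\notin H}$ and $Y_i$. Under Assumption 3, it does not depend on $Y_i$ either.*

*(ii) For every data set,*

$$E_H\,W_i=w_i\quad\text{for all } i,\qquad E_H\sum_iW_i^2\le V_t .$$

Given $H$ and the responses outside $H$, the estimator $\sum_iW_i1_{\{Y_i\le y\}}$ is thus a sum of independent terms. For honest trees its weights are constants.

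**Proof** The quantity $m_i$ averages $g_i(B)$ over bags disjoint from $H\setminus\{i\}$, with probabilities that do not involve the responses. This proves (i).

The event $\{i\in H\}$ has probability $h$ and is independent of $H\setminus\{i\}$. Hence $E_HW_i=E_Hm_i=w_i$. By Jensen's inequality and (4) below,

$$E_HW_i^2=h^{-1}E_H\,m_i^2\le h^{-1}E_H\big[E\{g_i(B)|H\}^2\big]\le h^{-1}(w_i^2)^{1-t}\tau_i^{\,t}.$$

Summation and Hölder's inequality give $E_H\sum_iW_i^2\le h^{-1}\sigma R^t$. Finally,

$$\frac1h=\frac{c_q}{t}\cdot\frac{ut}{e^{ut}-1}.$$

The last factor is at most one if $u\ge0$. If $u<0$, it is at most $1+|u|t$, and $c_q|u|=1-e^{2u}\le1$. In both cases $1/h\le1+c_q/t$. It remains to prove Lemma 2. ■

**Lemma 2** *Let $B$ and $H$ be as in Section 3. Let $g(B)\ge0$ have mean $\mu>0$ and second moment at most $\nu$. Then*

$$E\{E(g|H)^2\}\le\mu^2\,(\nu/\mu^2)^t, \tag{4}$$

$$\sum_{j=1}^n\{E(g\,|\,j\notin B)-\mu\}^2\le c_q\,\mu^2\log(\nu/\mu^2). \tag{5}$$

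**Proof** Let $\phi_j$ be the indicator of $\{j\notin B\}$, standardised to mean zero and variance one. Expand

$$g=\sum_{A\subseteq\{1,\dots,n\}}\hat g(A)\prod_{j\in A}\phi_j .$$

The sharp hypercontractive inequality for biased bits (Latała and Oleszkiewicz, 2000; see O'Donnell, 2014, Chapter 10) states that, for $1<a\le2$,

$$\sum_A\rho^{2|A|}\hat g(A)^2\le(E|g|^a)^{2/a}\qquad\text{if}\qquad\rho^2=\frac{\sinh\{u(1-1/a)\}}{\sinh(u/a)}. \tag{6}$$

Take $1/a=1-t/2$. The squared correlation between the indicators of $\{j\notin B\}$ and $\{j\in H\}$ is

$$\frac{e^uh}{1-h}=\frac{\sinh(ut/2)}{\sinh(u-ut/2)}=\rho^2,$$

by (3). So $E(\phi_j|H)$ is $\rho$ times the standardised indicator of $\{j\in H\}$. By independence of the coordinates, the left side of (6) equals $E\{E(g|H)^2\}$. Since $1/a=(1-t)+t/2$ and $g\ge0$, Hölder's inequality bounds the right side by $\mu^{2(1-t)}\nu^t$. This proves (4).

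Both sides of (4) equal $\mu^2$ at $t=0$, where $dh/dt=1/c_q$. Comparing derivatives gives

$$c_q^{-1}e^u\sum_j\hat g(\{j\})^2\le\mu^2\log(\nu/\mu^2).$$

As $E(g\,|\,j\notin B)-\mu=e^{u/2}\hat g(\{j\})$, this is (5). ■

Inequality (5) is a level-one inequality in the sense of Talagrand (1996). The use of hypercontractivity to trade a ratio of norms for its logarithm goes back to Kahn et al. (1988) and Talagrand (1994).

The closest statistical result is due to Soloff et al. (2024), who showed that bagging stabilises any bounded algorithm. Their bound on the left side of (5) is a constant determined by the range of $g$ and the sampling scheme. Here it is essential that the bound scales with $\mu^2$, since a forest weight is typically much smaller than its range. Stability has also been used in place of sample splitting by Chen et al. (2022), with an application to bagging with small subsamples.

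**Mean Square of the Noise** The next theorem contains (2). It also applies to the regression errors $\xi_i=Y_i-E(Y_i|X_i)$.

**Theorem 3** *Let Assumptions 1 and 2 hold. Let $\xi_i$ be a centred, square-integrable function of $Y_i$, and put $Z=\sum_iw_i\xi_i$ and $S=\sum_iE_i(w_i\xi_i)$. Then*

$$E(Z-S)^2\le E\sum_i\xi_i^2\,w_i^2\,\{1+c_q\log(\tau_i/w_i^2)\}. \tag{7}$$

*If Assumption 3 also holds and $E\xi_i^2\le v$ for all $i$, then $S=0$ and*

$$EZ^2\le v\,E\{\sigma\,(1+c_q\log R)\}. \tag{8}$$

**Proof** The first step is a covariance expansion familiar from leave-one-out estimates (Rogers and Wagner, 1978). The operators $D_i=I-E_i$ are commuting orthogonal projections in $L^2$. With $f_i=w_i\xi_i$, one has $Z-S=\sum_iD_if_i$. For $i\ne j$,

$$\langle D_if_i,D_jf_j\rangle=\langle D_iD_jf_i,D_iD_jf_j\rangle\le\tfrac12\|D_jf_i\|^2+\tfrac12\|D_if_j\|^2 .$$

Therefore

$$E(Z-S)^2\le\sum_i\|f_i\|^2+\sum_i\sum_{j\ne i}\|D_jf_i\|^2. \tag{9}$$

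The weight $w_i^{(j)}=E_\theta\{w_i(x,\theta)\,|\,j\notin B\}$ does not depend on $Y_j$. Since $E_j$ is the projection onto functions with this property,

$$\|D_jf_i\|^2\le E\{\xi_i^2(w_i-w_i^{(j)})^2\},\qquad j\ne i.$$

Applying (5) to $g_i$ gives, for every data set,

$$\sum_j(w_i-w_i^{(j)})^2\le c_q\,w_i^2\log(\tau_i/w_i^2). \tag{10}$$

This proves (7).

Under Assumption 3, the pair $(w_i,\tau_i)$ is independent of $\xi_i$. So $S=0$, and $\xi_i^2$ can be replaced by $v$ in (7). By concavity of the logarithm, $\sum_iw_i^2\log(\tau_i/w_i^2)\le\sigma\log R$, and (8) follows. ■

The dependence of $c_q$ on $q$ explains why small subsamples are easier to analyse. As $q\to1$, the constant behaves like $1/\log\{1/(1-q)\}$. For subsamples of size $n^\gamma$ with $0<\gamma<1$, and weights that sum to one, $R$ is at most $n$. The factor in (8) is then at most $1+1/(1-\gamma)+o(1)$. In that regime the fixed-weight bound holds up to a constant, in any dimension.

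**Uniform Bounds** Return to the process (1), and define the selection term

$$S(y)=\sum_iE_i\{w_i\,\xi_i(y)\}.$$

Let $\bar V$ be the value of $V$ when $\sigma$ and $\tau$ are replaced by their expectations.

**Theorem 4** *Under Assumptions 1 and 2,*

$$E\sup_y|Z(y)-S(y)|^2\le64e\,\bar V. \tag{11}$$

*If Assumption 3 also holds, then for all fixed $t\in(0,1]$ and $r,v>0$,*

$$P\Big\{\sup_y|Z(y)|\ge r,\ V_t\le v\Big\}\le4\exp\Big(-\frac{r^2}{8v}\Big). \tag{12}$$

*In that case, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_y|Z(y)|\le\varepsilon_\delta:=\Big[60\,V\big\{\log(8/\delta)+3\log\log(e/\sigma)\big\}\Big]^{1/2}. \tag{13}$$

The width $\varepsilon_\delta$ depends only on $q$, $\delta$ and the observed values of $\sigma$ and $\tau$.

**Proof** Write $\|\cdot\|_\infty$ for the supremum over $y$, put $|W|^2=\sum_iW_i^2$, and let $\epsilon_i$ be independent random signs. The symmetrisation inequality (van der Vaart and Wellner, 1996, Section 2.3) states that, for independent processes $\zeta_i$ and increasing convex $\varphi$,

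$$E\varphi\Big(\Big\|\sum_i(\zeta_i-E\zeta_i)\Big\|_\infty\Big)\le E\varphi\Big(2\Big\|\sum_i\epsilon_i\zeta_i\Big\|_\infty\Big).$$

For fixed numbers $W_i$ and $y_i$, let $M=\sup_y|\sum_i\epsilon_iW_i1_{\{y_i\le y\}}|$. After ordering the $y_i$, this is bounded by a maximum of absolute partial sums. The maximal inequalities of Doob and Lévy give

$$EM^2\le4|W|^2,\qquad Ee^{\lambda M}\le4e^{\lambda^2|W|^2/2}\quad(\lambda>0). \tag{14}$$

By Theorem 1(ii),

$$Z(y)-S(y)=E_H\sum_i(I-E_i)\{W_i\,\xi_i(y)\}.$$

Condition on $H$ and the responses outside $H$. By Theorem 1(i), the summands are independent and centred. Jensen's inequality and symmetrisation yield

$$E\|Z-S\|_\infty^2\le4\,E\Big\|\sum_i\epsilon_iW_i\xi_i\Big\|_\infty^2 .$$

Now $\xi_i(y)$ is the mean of $1_{\{Y_i\le y\}}-1_{\{Y_i'\le y\}}$ over an independent copy $Y_i'$. Applying Jensen's inequality, and then (14) to both terms, bounds the last display by $64\,E|W|^2\le64\,EV_t$. By Hölder's inequality,

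$$EV_t\le(1+c_q/t)\,(E\sigma)^{1-t}(E\tau)^t.$$

The choice $1/t=\log(e\,E\tau/E\sigma)$ proves (11).

Under Assumption 3, the same conditioning makes the $W_i$ constant. Symmetrisation and (14) then give

$$E\exp\Big(\lambda\Big\|\sum_iW_i\xi_i\Big\|_\infty-2\lambda^2|W|^2\Big)\le4 .$$

Move $E_H$ inside the exponential by Jensen's inequality. Theorem 1(ii) shows that $E_H\|\sum_iW_i\xi_i\|_\infty\ge\|Z\|_\infty$ and $E_H|W|^2\le V_t$. Hence

$$E\exp\big(\lambda\|Z\|_\infty-2\lambda^2V_t\big)\le4 .$$

Markov's inequality with $\lambda=r/(4v)$ proves (12).

For (13), the case $\sigma=0$ is trivial. Otherwise let $j=\lfloor\log(eR)\rfloor$ and $l=\lfloor\log(e/\sigma)\rfloor$. Since $\sigma\le\tau\le1$, these integers satisfy $1\le j\le l$, and

$$V_{1/j}\le v_{jl}:=(1+c_qj)\,e^{2-l}\le e^2V .$$

For each possible pair $(j,l)$, apply (12) with $t=1/j$, $v=v_{jl}$ and $r^2=8v_{jl}\log(8l^3/\delta)$. The failure probabilities sum to at most $\sum_l\delta/(2l^2)\le\delta$. As $8e^2<60$, the bound (13) follows. ■

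**Consistency and Prediction Intervals** Suppose now that $x\in\mathbb R^p$ and, as in Meinshausen (2006), that

$$\sup_y|F(y|x')-F(y|x)|\le L\|x'-x\|_1\qquad\text{for all }x'. \tag{15}$$

Put $b=L\sum_iw_i\|X_i-x\|_1+1-\sum_iw_i$.

**Corollary 5** *Let Assumptions 1 and 2 and condition (15) hold.*

*(i) Under Assumption 3, $\sup_y|\hat F(y|x)-F(y|x)|\le b+\varepsilon_\delta$ with probability at least $1-\delta$.*

*(ii) Suppose that $q$ is fixed and that $b\to0$ and $\sigma\to0$ in probability. Then $\hat F(\cdot|x)$ converges uniformly in probability to $F(\cdot|x)$ if and only if $\sup_y|S(y)|\to0$ in probability. In particular, it does so under Assumption 3.*

**Proof** By (15), $|\hat F(y|x)-F(y|x)-Z(y)|\le b$ for all $y$. So (i) follows from (13). In (ii), $E\sigma\to0$ because $\sigma\le1$. Since $\tau\le1$, also $\bar V\to0$, and (11) applies. ■

Suppose in (i) that the weights sum to one and $F(\cdot|x)$ is continuous. On the stated event, every prediction interval between two estimated quantiles has conditional coverage within $2(b+\varepsilon_\delta)$ of its nominal level. Neither part of the corollary requires the leaves to grow.

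The scope of these results is limited in three ways. They do not show that $\sigma$ or $b$ is small for a particular splitting rule, although $\sigma$ can be computed from the forest, and so can $b$ for a given $L$. They do not bound $S$ for trees that are not honest, and no general bound is possible, since a rule may build its leaves from large in-bag responses. Lastly, the numerical constants in Theorem 4 have not been optimised.

## 5. Examples

Two constructions show that the logarithm is needed. The first attains the constant $c_q$. The second shows that the loss can occur for typical samples, and not just in mean square.

**Theorem 6** *Fix $q\in(0,1)$. Among forests of axis-parallel trees that satisfy Assumptions 1–3, with identically distributed binary responses and $\xi_i=Y_i-EY_i$, the following exist.*

*(i) For every $0\le c<c_q$ and $C>0$, a forest with*

$$EZ^2>\operatorname{Var}(Y_1)\,E\{\sigma\,(C+c\log R)\}.$$

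*(ii) A sequence of forests, indexed by $m$, with $EY_i=1/2$, such that $Z/(EZ^2)^{1/2}$ is asymptotically standard normal, $\sigma/E\sigma\to1$ in probability, $\log R=O_p(m)$, and $\liminf EZ^2/(m\,E\sigma)>0$.*

**Proof** Let $X_i$ be the $i$-th unit vector in $\mathbb R^n$ and let $x=0$. A split on variable $i$ removes only observation $i$ from the node of $x$. Any set of observations can therefore be made the leaf.

In both constructions, some trees use as their leaf the out-of-bag part of a separate set of observations, called the reservoir. Its responses are never inspected. Its size is sent to infinity first, so its contributions to $Z$, $\sigma$ and $\tau$ vanish. Empty leaves receive zero weights.

*Part (i).* Take a group of $N$ observations, and let all responses equal one with probability $m/N$. Fix $\ell>0$ with $\ell\ne1$, and put

$$\pi=1-q,\qquad r=q+\pi\ell,\qquad k_0=\pi\ell rm .$$

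Let $J$ be the number of ones in the group, and let $K$ be the number of these in the bag. A tree *accepts* if $\ell^{K-k_0}\ge1$. Its leaf is then the out-of-bag part of the group. Otherwise it uses the reservoir. Let $A(J)$ be the probability of acceptance given $J$.

Let $N\to\infty$. For given $J$, the scaled weight $Nw_i$ of a group member tends to $A(J-Y_i)$. Hence

$$NZ\to JA(J-1)-mA(J),\qquad N\sigma\to A(J)^2,\qquad N\tau\to A(J)/q .$$

Moreover $N\operatorname{Var}(Y_1)\to m$, and $J$ becomes Poisson with mean $m$. Note that $N\tau\le2/q$ and $\sigma\log R\le\tau$. By Fatou's lemma and bounded convergence, it suffices to show for some $m$ that

$$E\{JA(J-1)-mA(J)\}^2>m\,E\Big[A(J)^2\Big\{C+c\log\frac1{qA(J)}\Big\}\Big]. \tag{16}$$

Let $E^*$ denote expectation under the law of $J$ reweighted by $A(J)^2$. By Markov's inequality,

$$A(J)\le\bar A(J):=\ell^{-k_0}r^J.$$

Let $K'$ be the count from a second, independent bag. Then $EA^2$ is the probability that both bags accept, while $E\bar A^2=E\,\ell^{K+K'-2k_0}$.

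After reweighting by $\ell^{K+K'}$, both counts are Poisson with mean $k_0$, and their correlation is $\pi\ell/r\in(0,1)$. By the central limit theorem, both then lie on the accepting side of $k_0$ and within $\sqrt m$ of it with probability bounded away from zero. Undoing the reweighting gives

$$EA^2\ge e^{-O(\sqrt m)}\,E\bar A^2. \tag{17}$$

Reweighting $J$ by $\bar A^2$ gives the Poisson law with mean $r^2m$. By (17), the law underlying $E^*$ has density at most $e^{O(\sqrt m)}$ with respect to it. Poisson tail bounds therefore imply

$$E^*J=r^2m+o(m).$$

For the left side of (16), use the Poisson identity

$$E\{J^2A(J-1)^2\}=m\,E\{(J+1)A(J)^2\}=m^2\{r^2+o(1)\}\,EA^2 .$$

By the triangle inequality in $L^2$, the left side is at least $m^2\{(1-r)^2+o(1)\}\,EA^2$.

For the right side, Jensen's inequality and (17) give

$$E^*\log(\bar A/A)\le\tfrac12\log(E\bar A^2/EA^2)=O(\sqrt m).$$

Consequently

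$$E^*\log(1/A)\le m\Lambda+o(m),\qquad\Lambda=\pi\ell r\log\ell-r^2\log r .$$

So (16) holds for large $m$ whenever $c\Lambda<(1-r)^2$.

If $q\ne1/2$, choose $\ell=q^2/\pi^2$. Then $r=q/\pi$ and

$$(1-r)^2=\frac{(\pi-q)^2}{\pi^2},\qquad\Lambda=\frac{u\,q^2(\pi-q)}{\pi^2}.$$

Their ratio is $c_q$. If $q=1/2$, choose $\ell=1+2d$ with $d$ small. Then $(1-r)^2=d^2$ and $\Lambda=d^2/2+O(d^3)$, and the ratio tends to $2=c_{1/2}$.

*Part (ii).* Take $G=4^m$ groups of size $m$. A tree picks one of these $Gm$ observations uniformly at random. This observation alone forms the leaf if it is out of bag and no in-bag member of its group has response one. Otherwise the tree uses the reservoir.

If group $g$ contains $J_g$ ones, a member $i$ has weight $q^{1+J_g-Y_i}/(Gm)$. Thus

$$Z=\frac q{2Gm}\sum_{g=1}^Gq^{J_g}\Big(\frac{J_g}q-m+J_g\Big),\qquad\sigma=\frac{q^2}{G^2m^2}\sum_{g=1}^Gq^{2J_g}\Big(\frac{J_g}{q^2}+m-J_g\Big).$$

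Put $\zeta=Eq^{2J_g}\ge2^{-m}$. Reweighting by $q^{2J_g}$ makes $J_g$ binomial with mean $mq^2/(1+q^2)$. The summands of $Z$, which are centred by honesty, therefore have variance at least $\zeta m^2(1-q)^2/(1+q^2)^2$. The summands of $\sigma$ have mean $2\zeta m/(1+q^2)$. This gives the lower bound on $EZ^2/(m\,E\sigma)$.

In each sum the terms are independent and bounded by $m/q^2$, and $G\zeta\to\infty$. Lindeberg's theorem applies to $Z$, and Chebyshev's inequality gives $\sigma/E\sigma\to1$ in probability. Finally, $R\le1/\sigma$ and $E\sigma\ge e^{-O(m)}$, so $\log R=O_p(m)$. ■

In part (ii), $|Z|/\sqrt\sigma\to\infty$ in probability. Any interval for the mean that extends a fixed multiple of $\sqrt\sigma$ around the forest estimate thus has coverage tending to zero, although the trees are honest and there is no bias. The same example shows that the factor $\log(eR)$ cannot be removed from Theorem 4.

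## 6. Conclusions

For honest bagged forests, the sum of squared weights controls the noise even though the weights depend on the responses. The worst-case price is the factor $1+c_q\log R$, where $R$ is the gain of the forest over a single tree. This holds for any splitting rule, leaf size and dimension, and it does not require the sampling fraction to vanish.

The decoupled weights extend this control to the whole estimated distribution and give finite-sample bounds that can be computed from the forest. For the original algorithm, they isolate what remains. Under the Lipschitz condition, once the weights are local and their sum of squares vanishes, consistency can fail only through the influence of each response on its own weight. Counting only out-of-bag observations in the leaves removes that influence.
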